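# On the independence number and the strength of connectivity formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *connected subgraph polytope* of a graph is the convex hull of its connected vertex sets. Wang, Buchanan, and Butenko proved that the separator inequalities and 0-1 bounds describe it if and only if the independence number $\alpha$ is at most two. Rehfeldt, Franz, and Koch later gave a compact description for $\alpha\le 3$. This paper treats all values of $\alpha$. We show that the integrality gap of the separator relaxation is exactly $\max\{1,\alpha/2\}$ in every graph. We also show that this guarantee is optimal up to a constant factor, even among much larger linear programs. There is a constant $\gamma>0$ such that, for all sufficiently large $k$ and all $n\ge k^{440}$, some $n$-vertex graph with $\alpha=k$ requires $n^{\gamma k}$ inequalities in every linear extended formulation with gap at most $\gamma k$. On the other hand, $O(n^{k+2})$ inequalities always suffice for an exact extended formulation. In this range of $k$ and $n$, the worst-case extension complexity is therefore $n^{\Theta(k)}$.

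**Keywords:** connected subgraph polytope; separator inequalities; integrality gap; extension complexity; independence number

## 1 Introduction

Integer programs for districting, forest planning, and network analysis often require the selected vertices of a graph to be connected. This paper asks how closely a linear program of a given size can express that requirement.

Throughout, $G=(V,E)$ is a simple graph, usually with $n\ge1$ vertices and $m$ edges, and $\alpha(G)$ is its independence number. A set $S\subseteq V$ is *connected* if it is empty or induces a connected subgraph. Its characteristic vector is $x^S$. For a vector $w$, we write $w(S)=\sum_{v\in S}w_v$.

**Definition 1.** *The connected subgraph polytope of $G$ is*
$$\mathscr P(G):=\operatorname{conv}\{x^S \mid S\subseteq V \text{ is connected}\}.$$
*A polyhedron $R$ is a $\rho$-relaxation of $\mathscr P(G)$ if $\mathscr P(G)\subseteq R\subseteq\rho\,\mathscr P(G)$. The least such $\rho$ is the integrality gap of $R$.*

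Equivalently, the gap is the worst ratio, over all vertex weights, between the LP bound from $R$ and the optimum of the maximum-weight connected subgraph (MWCS) problem.

A standard relaxation uses the inequalities
$$(a,b\text{-separator inequality})\qquad x_a+x_b-x(C)\le 1,$$
where $a\ne b$ and the possibly empty set $C\subseteq V\setminus\{a,b\}$ meets every $a$-$b$ path. Let $Q(G)$ be the set of points of $[0,1]^n$ that satisfy all of them. Wang, Buchanan, and Butenko [17, Theorem 3] proved that
$$\mathscr P(G)=Q(G)\iff\alpha(G)\le2. \tag{1}$$

Three questions follow from (1). How far is $Q(G)$ from $\mathscr P(G)$ when $\alpha(G)>2$? How large must an exact formulation be? Can a formulation of intermediate size do much better than $Q(G)$? We answer the first exactly for every graph. We answer the other two in the worst case, up to constant factors in the exponent and in the gap, when $\alpha(G)$ lies between a constant and a small power of $n$.

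### 1.1 Our contributions

Section 2 collects the basic facts that we need.

In Section 3, we prove that the gap of $Q(G)$ equals $\max\{1,\alpha(G)/2\}$ for every graph (Theorem 1). Statement (1) is the case of gap one, and our proof does not use it.

In Section 4, we extend (1) to every $k$. We give a relaxation $Q_k(G)$, with $Q_2(G)=Q(G)$, that is exact if and only if $\alpha(G)\le k$. It has an extended formulation of size $O(n^k(n+m))$ (Theorem 2). This part uses standard dynamic programming.

Section 5 contains our main result, which shows that both theorems are essentially best possible (Theorem 3). For large $k$ and $n\ge k^{440}$, there is an $n$-vertex graph with $\alpha(G)=k$ for which even gap $\gamma k$ requires size $n^{\gamma k}$. Here $\gamma>0$ is an absolute constant. In particular, formulations of size $f(\alpha)n^{O(1)}$ cannot achieve gap $o(\alpha)$ on all graphs, whatever the function $f$. No complexity assumption is needed.

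### 1.2 Preliminaries and related work

An *extended formulation* of $R$ is a system of linear equations and inequalities whose solution set projects onto $R$. Its *size* is the number of inequalities. The *extension complexity* of $R$ is the least possible size.

Besides (1), Wang et al. [17] showed that $[0,1]^n$ is an $\alpha(G)$-relaxation and that $Q(G)$ has an extended formulation of size $O(n^2(n+m))$. The closest later work is by Rehfeldt, Franz, and Koch [15]. They compared several MWCS relaxations and gave a compact complete description of $\mathscr P(G)$ for $\alpha(G)\le3$. We do not claim a smaller formulation in that case. Moura, Yaman, and Leus [14] found a common generalization of the separator and indegree inequalities of [17].

The MWCS problem is fixed-parameter tractable in the number of positive-weight vertices [3]. After the edges between such vertices are contracted, at most $\alpha(G)$ of them remain. Thus Theorem 3 concerns a problem that is fixed-parameter tractable in $\alpha(G)$. Gajarský, Hliněný, and Tiwary [7] earlier ruled out formulations of size $f(k)n^{O(1)}$ for independent sets of size $k$, where the optimization problem is W[1]-hard.

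Our proofs borrow several ideas. Section 3 packs moats around terminals, as in Goemans and Williamson [8] and, for vertex weights, Guha et al. [12]. Section 4 writes the Dreyfus–Wagner recursion [5] as a linear program, in the manner of Martin, Rardin, and Campbell [13]. Section 5 transfers a lower bound from an LP hierarchy to arbitrary linear programs, following Chan et al. [4], Göös et al. [9], and Kothari, Meka, and Raghavendra [18]. The new ingredient there is a way of encoding one bit in a graph of independence number two. This encoding is supported on a very sparse set of pairs, so we prove a version of the rectangle approximation of [9, 18] that applies to it.

## 2 Basic Properties of Relaxations

**Lemma 1** (Wang et al. [17, Propositions 1 and 2, Lemma 2]). *The polytope $\mathscr P(G)$ is described by $x\ge0$ and valid inequalities $\pi x\le1$ that have at most $\alpha(G)$ positive coefficients each.*

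**Lemma 2.** *If $x\in\mathscr P(G)$ vanishes outside an independent set $I$, then $x(I)\le1$.*

*Proof.* The point $x$ is a convex combination of characteristic vectors of connected subsets of $I$. Each such subset has at most one vertex. $\square$

**Lemma 3.** *Let $H$ be an induced subgraph of $G$. If some $\rho$-relaxation of $\mathscr P(G)$ has an extended formulation of size $s$, then so does some $\rho$-relaxation of $\mathscr P(H)$.*

*Proof.* Add the equations $x_v=0$ for $v\notin V(H)$. They turn $\mathscr P(G)$ into $\mathscr P(H)$ and $\rho\mathscr P(G)$ into $\rho\mathscr P(H)$. $\square$

The next lemma is one direction of Yannakakis's factorization theorem [19], in the form used for relaxations by Braun et al. [2].

**Lemma 4.** *Suppose $R$ has an extended formulation of size $s$. Take finitely many inequalities $w^ax\le\rho$ valid for $R$ and finitely many points $x^b\in R$. Then the matrix $(\rho-w^ax^b)_{a,b}$ is a sum of at most $s+1$ nonnegative matrices of rank one.*

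*Proof.* By Farkas' lemma, on the solution set of the formulation, $\rho-w^ax$ is a nonnegative combination of the constant $1$ and the $s$ slacks. The multipliers depend only on $a$. Evaluate this identity at a fixed preimage of each $x^b$. $\square$

## 3 The Strength of the Separator Inequalities

The goal of this section is the following theorem.

**Theorem 1.** *For every graph $G$, the integrality gap of $Q(G)$ is $\max\{1,\alpha(G)/2\}$.*

We begin with the lower bound. It uses the same point as the $K_{q,q}$ example in [17, Section 5].

**Lemma 5.** *If $Q(G)\subseteq\rho\mathscr P(G)$, then $\rho\ge\max\{1,\alpha(G)/2\}$.*

*Proof.* The unit vectors lie in $Q(G)$, so $\rho\ge1$. If $I$ is a maximum independent set, then $\frac12x^I\in Q(G)$. Lemma 2 gives $|I|/(2\rho)\le1$. $\square$

### 3.1 Packing separators

Fix an inequality $\pi x\le1$ that is valid for $\mathscr P(G)$. Let $T=\{v\mid\pi_v>0\}$ and $c_v=\max\{-\pi_v,0\}$. Validity means that
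$$c(S)\ge\pi(S\cap T)-1\quad\text{for every connected }S. \tag{2}$$
In particular, $\pi_a\le1$ for all $a\in T$.

**Lemma 6.** *Let $U\subseteq T$. Suppose that $r\in\mathbb R^U_+$ satisfies $r(W)\le\pi(W)-1$ for all $W\subseteq U$ with $|W|\ge2$. For each $a\in U$, choose a partner $a'\in U\setminus\{a\}$. Then every $x\in Q(G)$ satisfies*
$$cx\ge\sum_{a\in U}r_a(x_a+x_{a'}-1).$$

*Proof.* Let $d(a,v)$ be the least value of $c(V(P)\setminus\{v\})$ over all $a$-$v$ paths $P$, or $\infty$ if there is none. For $a\in U$ and $0\le\theta<r_a$, define
$$C_a(\theta)=\{v\mid d(a,v)\le\theta<d(a,v)+c_v\}.$$
This set avoids $T$, because $c$ vanishes on $T$.

We claim that $C_a(\theta)$ separates $a$ from $a'$. By (2), $d(a,a')\ge\pi_a+\pi_{a'}-1\ge r_a>\theta$, whereas $d(a,a)=0$. Every $a$-$a'$ path therefore has consecutive vertices $u,v$ with $d(a,u)\le\theta<d(a,v)$. Since $d(a,v)\le d(a,u)+c_u$, we have $u\in C_a(\theta)$. This proves the claim, and so
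$$x(C_a(\theta))\ge x_a+x_{a'}-1. \tag{3}$$

Let $\ell_a(v)$ be the length of the interval $\{\theta\in[0,r_a)\mid v\in C_a(\theta)\}$. We show that $\sum_{a\in U}\ell_a(v)\le c_v$ for every $v$.

Let $W=\{a\in U\mid \ell_a(v)>0\}$. Each $a\in W$ has $\ell_a(v)\le\min\{c_v,\,r_a-d(a,v)\}$, which settles the case $|W|\le1$. If $|W|\ge2$, choose a path attaining $d(a,v)$ for each $a\in W$, and let $S$ be the union of their vertex sets. Then $S$ is connected, and
$$c_v+\sum_{a\in W}d(a,v)\ge c(S)\ge\pi(W)-1\ge r(W).$$
Hence $\sum_{a\in W}\ell_a(v)\le\sum_{a\in W}(r_a-d(a,v))\le c_v$.

Since $x\ge0$, it follows that
$$cx\ge\sum_{a\in U}\sum_{v\in V}\ell_a(v)x_v=\sum_{a\in U}\int_0^{r_a}x(C_a(\theta))\,d\theta.$$
Now apply (3). $\square$

### 3.2 The integrality gap of the separator relaxation

**Lemma 7.** *If a valid inequality $\pi x\le1$ has $t$ positive coefficients, then $\pi x\le\max\{1,t/2\}$ for all $x\in Q(G)$.*

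*Proof.* This is clear for $t\le1$, so let $t\ge2$. Let $U$ consist of two vertices with the largest coefficients, together with every other vertex whose coefficient exceeds $1/2$. Each vertex of $T\setminus U$ contributes at most $1/2$ to $\pi x$. It therefore suffices to prove
$$\sum_{a\in U}\pi_ax_a-cx\le|U|/2. \tag{4}$$

If $|U|=2$ and $\pi(U)\le1$, then (4) is immediate. If $|U|=2$ and $\pi(U)>1$, set $r_a=(\pi(U)-1)/2$ for both vertices. If $|U|\ge3$, then all coefficients on $U$ exceed $1/2$, and we set $r_a=\pi_a-1/2$. In both of the latter cases, $r$ satisfies the hypothesis of Lemma 6, with equality when $|W|=2$.

Let $u$ maximize $x_u$ over $U$, and choose $v\in U\setminus\{u\}$. Take $u'=v$, and take $a'=u$ for all $a\ne u$. By Lemma 6, the left side of (4) is at most
$$\sum_{a\in U}\big(\pi_ax_a-r_a(x_a+x_{a'}-1)\big).$$
The terms for $u$ and $v$ add up to
$$(1-\pi_v)x_u+(1-\pi_u)x_v+\pi_u+\pi_v-1\le1.$$
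Any other $a\in U$ has $r_a=\pi_a-1/2$ and $x_a\le x_u$. Its term is at most
$$\pi_ax_a-(\pi_a-\tfrac12)(2x_a-1)=(1-\pi_a)x_a+\pi_a-\tfrac12\le\tfrac12.$$
Adding these bounds gives (4). $\square$

*Proof of Theorem 1.* Let $\rho=\max\{1,\alpha(G)/2\}$ and $x\in Q(G)$. By Lemma 7, the point $x/\rho$ satisfies the description in Lemma 1. Thus $Q(G)\subseteq\rho\mathscr P(G)$. By Lemma 5, no smaller $\rho$ works. $\square$

## 4 Exact Formulations for Bounded Independence Number

For $k\ge1$, let $Q_k(G)$ be the set of points that satisfy every valid inequality $\pi x\le\pi_0$ of $\mathscr P(G)$ with at most $k$ positive coefficients.

Every valid inequality has $\pi_0\ge0$ and $\pi_v\le\pi_0$ for all $v$. Those with $\pi_0=0$ thus follow from $x\ge0$. Lemma 7 then shows that $Q_2(G)=Q(G)$.

**Theorem 2.** *The equality $\mathscr P(G)=Q_k(G)$ holds if and only if $\alpha(G)\le k$. For every $G$, the set $Q_k(G)$ has an extended formulation of size $O(n^k(n+m))$, with an absolute implied constant.*

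*Proof.* If $\alpha(G)\le k$, equality follows from Lemma 1. If $I$ is an independent set of size $k+1$, then $\frac1kx^I$ lies in $Q_k(G)$ but, by Lemma 2, not in $\mathscr P(G)$.

For the formulation, fix $T\subseteq V$ with $1\le|T|\le k$. A *state* is a pair $(v,U)$, where $U$ is a nonempty subset of $T$ lying in the component of $v$. There are four kinds of *operations*.

- A *start* produces a state $(v,U)$ and visits $v$.
- A *move* along an edge $\{v,u\}$ consumes $(v,U)$, produces $(u,U)$, and visits $u$.
- A *split* consumes $(v,U)$ and produces states $(v,U_1)$ and $(v,U_2)$, where $U_1,U_2$ partition $U$.
- The *stop* at $a\in T$ consumes $(a,\{a\})$.

Give each operation a nonnegative variable, called its value. The system $F_T$ requires the following.

1. The starts have total value at most $1$.
2. Each state is produced and consumed in equal amounts.
3. For $a\in T$, the stop at $a$ has value at least $x_a$.
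4. For $v\notin T$, the operations that visit $v$ have total value at most $x_v$.

The formulation consists of $x\ge0$ and all the systems $F_T$, each with its own operation variables. The system $F_T$ has size $O(3^{|T|}(n+m))$. Since $\sum_{j\le k}\binom nj3^j\le e^3n^k$, the total size is as claimed.

*The projection lies in $Q_k(G)$.* Let $\pi x\le\pi_0$ be valid, and let $T=\{v\mid\pi_v>0\}$ have size at most $k$. If $T=\emptyset$, the inequality follows from $x\ge0$. Otherwise, let $c_v=\max\{-\pi_v,0\}$ and
$$\phi(v,U)=\pi(U)-\min\{c(S\setminus\{v\})\mid S\supseteq U\cup\{v\}\text{ is connected}\}.$$
The four kinds of operations satisfy, respectively,
$$\begin{aligned}
\phi(v,U)-c_v&\le\pi_0, & \phi(u,U)-c_u-\phi(v,U)&\le0,\\
\phi(v,U_1)+\phi(v,U_2)-\phi(v,U)&\le0, & \pi_a-\phi(a,\{a\})&\le0.
\end{aligned}$$
The first holds by validity. The second follows by adding $v$ to an optimal set for $(u,U)$. The third follows by taking the union of two optimal sets, and the fourth by taking $S=\{a\}$.

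Multiply each inequality by the value of its operation and add. The $\phi$ terms cancel by condition 2. Conditions 1, 3, and 4 then give $\pi x\le\pi_0$.

*The projection contains $Q_k(G)$.* Let $K_T$ be the cone of vectors that are nonpositive on $T$ and nonnegative elsewhere. An inequality valid for $\mathscr P(G)+K_T$ has no positive coefficient outside $T$. Hence $Q_k(G)\subseteq\mathscr P(G)+K_T$. The set of $x$ for which $F_T$ is feasible is convex and closed under adding vectors of $K_T$. So it suffices to treat $x=x^S$ with $S$ connected.

If $S\cap T=\emptyset$, give every operation value zero. Otherwise, root a spanning tree of $G[S]$ and delete the subtrees that miss $T$. Start at the root with $U=S\cap T$. At each vertex $v$, split the current set into its intersections with the child subtrees and, if $v\in T$, the set $\{v\}$. Move the former to the children and stop the latter. Giving these operations value one satisfies $F_T$. $\square$

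## 5 A Lower Bound for All Linear Formulations

We now prove the main result. No attempt is made to optimize its constants.

**Theorem 3.** *There are constants $\gamma>0$ and $k_0\ge1/\gamma$ such that the following holds for all integers $k\ge k_0$, $n\ge k^{440}$, and $t\ge1$. There is a connected graph $G$ with $tn$ vertices and $\alpha(G)=tk$ for which every $(\gamma tk)$-relaxation of $\mathscr P(G)$ has extension complexity at least $n^{\gamma k}$.*

The main case is $t=1$. Together with Theorem 2, it gives the following.

**Corollary 1.** *For $k_0\le k\le n^{1/440}$, the largest extension complexity of $\mathscr P(G)$ over $n$-vertex graphs with $\alpha(G)=k$ is $n^{\Theta(k)}$. Moreover, for no function $f$ do all graphs admit relaxations with extension complexity $f(\alpha)n^{O(1)}$ and gap $o(\alpha)$.*

Taking $n=k^{440}$ and $t=2^k$ in Theorem 3 reaches much larger independence numbers.

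**Corollary 2.** *For infinitely many $n$, there is an $n$-vertex graph with $\alpha(G)\ge n/(\log_2n)^{439}$ for which every $\gamma\alpha(G)$-relaxation has extension complexity $n^{\Omega(\log\log n)}$.*

The proof builds a graph from a system of parity equations in variables $z$. The graph carries a family of weight vectors $w^a$ and a family of connected sets $S^b$. Certain pairs $(a,b)$ encode an assignment $z$, and then $w^a(S^b)$ counts the satisfied equations, up to an additive constant. A small formulation would turn this into a low-degree proof that the system is unsatisfiable. Random systems have no such proof.

### 5.1 A gadget with independence number two

Let $q>12$ be a power of two, and let $\Omega=\mathbb F_q^{13}$. Define
$$\tau=(0,\dots,0,1),\qquad \nu(\xi)=(1,\xi,\dots,\xi^{12})\quad(\xi\in\mathbb F_q).$$
Let $D_j$ be the set of linear combinations of at most $j$ vectors $\nu(\xi)$. Then $0\in D_j$ and $D_i+D_j=D_{i+j}$.

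We have $\tau\notin D_{12}$. Indeed, given $\xi_1,\dots,\xi_{12}$, let $u$ be the coefficient vector of $\prod_{i=1}^{12}(X-\xi_i)$. Then $u\cdot\nu(\xi_i)=0$ for all $i$, but $u\cdot\tau=1$.

Let $\Gamma$ be the graph on $\Omega$ in which distinct vertices $u,v$ are *nonadjacent* exactly when $u+v\in\tau+D_4$. For $a,b\in\Omega$ and $j\in\{0,1\}$, define
$$Z_j(a)=a+j\tau+D_2,\qquad K_j(b)=b+j\tau+D_1.$$
Bits are added modulo two.

**Lemma 8.** *The graph $\Gamma$ has the following properties.*

1. *$\alpha(\Gamma)\le2$, and each $K_j(b)$ is a clique.*
2. *The sets $Z_0(a)$ and $Z_1(a)$ are disjoint, and no edge joins them.*
3. *If $z\in\{0,1\}$ and $b\in a+z\tau+D_1$, then $a+(j+z)\tau\in K_j(b)\subseteq Z_{j+z}(a)$ for $j=0,1$.*

*Proof.* If three vertices were pairwise nonadjacent, adding their three pairwise sums would give $0\in\tau+D_{12}$. If two vertices of $K_j(b)$ were nonadjacent, their sum would lie in $D_2\cap(\tau+D_4)$, which gives $\tau\in D_6$. Both are impossible.

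If $u\in Z_0(a)$ and $v\in Z_1(a)$, then $u+v\in\tau+D_4$. This set does not contain $0$, which proves the second property.

For the third, write $b=a+z\tau+u$ with $u\in D_1$. Then $K_j(b)=a+(j+z)\tau+(u+D_1)$, and $0\in u+D_1\subseteq D_2$. $\square$

Thus the bit $z$ records which of the two cliques lies in which of the two sets $Z_j(a)$.

For $z\in\{0,1\}$, let $\mu_z$ be the distribution of the pair
$$(a,\ a+z\tau+\lambda\nu(\xi)),$$
where $a\in\Omega$ and $\lambda,\xi\in\mathbb F_q$ are independent and uniform. Both marginals of $\mu_z$ are uniform. Put $R_z(a,b)=|\Omega|^2\mu_z(a,b)-1$.

All $L^2$ norms below use uniform probability measures. The next calculation is the one behind the powering construction of Alon et al. [1].

**Lemma 9.** *The operator on $L^2(\Omega)$ that maps $g$ to $a\mapsto|\Omega|^{-1}\sum_bR_z(a,b)g(b)$ has norm at most $12/q$.*

*Proof.* The operator maps $g$ to $a\mapsto\mathbb E_{\lambda,\xi}\,g(a+z\tau+\lambda\nu(\xi))-\mathbb Eg$. Let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. The characters $v\mapsto(-1)^{\operatorname{Tr}(u\cdot v)}$, for $u\in\Omega$, form an orthonormal basis of eigenvectors.

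The eigenvalue for $u=0$ is zero. For $u\ne0$, averaging over $\lambda$ shows that the eigenvalue is $\pm\Pr_\xi[u\cdot\nu(\xi)=0]$. A nonzero polynomial of degree at most $12$ has at most $12$ roots. $\square$

### 5.2 Approximating rectangles

Fix $N\ge1$. For $z\in\{0,1\}^N$ and $I\subseteq[N]$, let $\mu_z^I$ be the product of the distributions $\mu_{z_i}$, $i\in I$, viewed on $\Omega^I\times\Omega^I$.

For $d\ge1$, let $\mathcal C_d$ consist of all sums of nonnegative functions on $\{0,1\}^N$ that each depend on fewer than $d$ coordinates. For $d\le0$, let $\mathcal C_d=\{0\}$. Set
$$\varepsilon=\sqrt{12/q},\qquad\Lambda=1+N\ln|\Omega|,\qquad\eta=10\Lambda N\varepsilon.$$

The proof of the next lemma removes frequent patterns from a set, as in [9, 10, 18]. We control the error by counting the removed pieces, and this count is not affected by the sparsity of $\mu_z$.

**Lemma 10.** *Suppose $\eta\le1$. For every integer $d$, every $I\subseteq[N]$, and all $A,B\subseteq\Omega^I$, there is a function $g\in\mathcal C_d$ such that*
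$$|\mu^I_z(A\times B)-g(z)|\le\eta^d\quad\text{for all }z\in\{0,1\}^N.$$

*Proof.* We use induction on $d$. For $d\le0$, take $g=0$. Now let $d\ge1$. Put $\theta=1/(10\Lambda)\le1/10$, so that $N\varepsilon=\theta\eta$.

**Step 1: partitioning the rectangle.** For nonempty $J\subseteq I$, let $p_J=(\varepsilon|\Omega|)^{-|J|}$. A *pattern* is a pair $(J,\omega)$ with $\omega\in\Omega^J$. It is *heavy* in $A'\subseteq\Omega^I$ if more than $p_J|A'|$ elements $a\in A'$ have $a_J=\omega$.

Starting from $A$, repeatedly choose a pattern that is heavy in the remaining set, and remove all remaining elements that match it. Call each removed set a *piece*. The process ends with a set $A_*$, possibly empty, that has no heavy pattern.

Let $k_J$ be the number of pieces whose pattern has index set $J$. Suppose $k_J\ge1$. Then $p_J<1$, and the remaining set was nonempty just before the last of these pieces was removed. Therefore $1\le(1-p_J)^{k_J-1}|\Omega|^N$. This gives $k_Jp_J\le\Lambda$, that is,
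$$k_J|\Omega|^{-|J|}\le\Lambda\varepsilon^{|J|}. \tag{5}$$

Treat $B$ in the same way to obtain $B_*$. Then $A\times B$ is the disjoint union of $A_*\times B_*$, the sets $A'\times B$ for pieces $A'$ of $A$, and the sets $A_*\times B'$ for pieces $B'$ of $B$.

**Step 2: the part $A_*\times B_*$.** We may assume that both sets are nonempty. Let $\sigma=|A_*||B_*|/|\Omega|^{2|I|}\le1$. Expanding $\prod_{i\in I}(1+R_{z_i}(a_i,b_i))$ gives
$$\mu_z^I(A_*\times B_*)=\sigma\sum_{J\subseteq I}h_J(z),\qquad h_J(z)=\mathbb E\prod_{i\in J}R_{z_i}(a_i,b_i),$$
where $a\in A_*$ and $b\in B_*$ are independent and uniform. Here $h_\emptyset=1$, and $h_J$ depends only on $z_J$.

Since no pattern is heavy, the densities of $a_J$ and $b_J$ relative to the uniform distribution are at most $\varepsilon^{-|J|}$. These densities have mean one, so their $L^2$ norms are at most $\varepsilon^{-|J|/2}$. By Lemma 9, the tensor product of the operators for $i\in J$ has norm at most $\varepsilon^{2|J|}$. Hence $|h_J(z)|\le\varepsilon^{|J|}$.

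We have $\sum_{J\ne\emptyset}\varepsilon^{|J|}\le\sum_{j\ge1}(N\varepsilon)^j<1$. Therefore
$$\sum_{|J|<d}h_J=\Big(1-\sum_{0<|J|<d}\varepsilon^{|J|}\Big)+\sum_{0<|J|<d}\big(h_J+\varepsilon^{|J|}\big)$$
belongs to $\mathcal C_d$. Multiplied by $\sigma$, it approximates $\mu_z^I(A_*\times B_*)$ with error at most
$$\sum_{j\ge d}(\theta\eta)^j\le\eta^d/9.$$

**Step 3: the other parts.** Let $A'$ be a piece of $A$ with pattern $(J,\omega)$. Splitting $B$ according to the value of $b_J$ gives
$$\mu_z^I(A'\times B)=\sum_{\omega'\in\Omega^J}\mu_z^J(\omega,\omega')\;\mu_z^{I\setminus J}(A''\times B_{\omega'}),$$
where $A''=\{a_{I\setminus J}\mid a\in A'\}$ and $B_{\omega'}=\{b_{I\setminus J}\mid b\in B,\ b_J=\omega'\}$.

By induction, replace each second factor by a function in $\mathcal C_{d-|J|}$, with error at most $\eta^{d-|J|}$. Each first factor is nonnegative and depends only on $z_J$, so the resulting function is in $\mathcal C_d$. The marginals are uniform, so the first factors sum to $|\Omega|^{-|J|}$ for every $z$. The error for this piece is thus at most $|\Omega|^{-|J|}\eta^{d-|J|}$.

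The same argument applies to the parts $A_*\times B'$. By (5), the total error over all pieces is at most
$$2\Lambda\sum_{j\ge1}(N\varepsilon)^j\eta^{d-j}=\frac{2\Lambda\theta}{1-\theta}\,\eta^d\le\frac29\,\eta^d.$$
Adding the approximations from Steps 2 and 3 completes the induction. $\square$

### 5.3 Encoding parity equations by connected sets

A *3XOR equation* prescribes the sum modulo two of three distinct variables among $z_1,\dots,z_N$. For a system of such equations, let $\operatorname{sat}(z)$ be the number that $z$ satisfies. We identify real functions on $\{0,1\}^N$ with multilinear polynomials.

**Theorem 4** (Grigoriev [11]; Schoenebeck [16]). *There are an integer $\Delta\ge1$ and a constant $\delta\in(0,1)$ such that a system of $M=\Delta N$ independent, uniformly random 3XOR equations has the following properties with probability $1-o(1)$ as $N\to\infty$.*

1. *Every $z\in\{0,1\}^N$ has $\operatorname{sat}(z)\le3M/4$.*
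2. *There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\delta N$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[\operatorname{sat}]=M$, and $\tilde{\mathbb E}[g]\ge0$ for every nonnegative $g$ that depends on at most $\delta N$ variables.*

Number the equations $1,\dots,M$, and let $I_e$ be the set of variable indices in equation $e$. A *link* is a triple $(e,e',i)$ with $e<e'$ and $i\in I_e\cap I_{e'}$. Let $L$ be the number of links, and let $\deg(e)$ be the number that involve $e$. Then $\sum_e\deg(e)=2L$.

In a random system, $\mathbb EL=9\binom M2/N\le\frac92\Delta^2N$. By Markov's inequality, for every large $N$ there is a system that has both properties of Theorem 4 and $L\le9\Delta^2N$. Fix such a system and construct a graph $H$ as follows.

- For each equation $e$, create a clique $Y_e$. It consists of a vertex $p_e$ and one *connector* $(e,y)$ for every $y\in\Omega^{I_e}$.
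- For each link $\ell=(e,e',i)$, create a copy $\Gamma_\ell$ of $\Gamma$. Join every connector $(e,y)$ to the vertex $y_i$ of $\Gamma_\ell$. Join every connector $(e',y')$ to the vertex $y'_i+\tau$ of $\Gamma_\ell$.
- Add a *root* $r$ adjacent to all connectors.

Let $\kappa=1+\Delta+18\Delta^2$. By Lemma 8 and a count of the vertices,
$$\alpha(H)\le1+M+2L\le\kappa N,\qquad|V(H)|\le2\kappa Nq^{39}. \tag{6}$$

Fix $a\in\Omega^N$. Call a connector $(e,y)$ *good* if there is an assignment $\beta\in\{0,1\}^{I_e}$ that satisfies equation $e$ and has $y_i\in Z_{\beta_i}(a_i)$ for all $i\in I_e$. Such a $\beta$ is unique by Lemma 8. Define vertex weights $w^a$ as follows.

- The root has weight $-3M/4$, and each $p_e$ has weight $1$.
- A connector $(e,y)$ has weight $-\deg(e)$ if it is good, and $-\deg(e)-1$ otherwise.
- In $\Gamma_\ell$, where $\ell=(e,e',i)$, the vertices $a_i$ and $a_i+\tau$ have weight $1$. The other vertices of $Z_0(a_i)\cup Z_1(a_i)$ have weight $0$. All remaining vertices have weight $-(M+2L)$.

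**Lemma 11.** *Every connected set $S$ in $H$ has $w^a(S)\le1$. If $r\in S$, then $w^a(S)\le0$.*

*Proof.* Define the *cells* to be the cliques $Y_e$ and, in each $\Gamma_\ell$ with $\ell=(e,e',i)$, the two sets $Z_0(a_i)$ and $Z_1(a_i)$. The cells are disjoint. Each contains exactly one vertex of positive weight, and that weight is $1$.

The total positive weight is $M+2L$. So $w^a(S)\le0$ if $S$ contains a nonroot vertex outside the cells. Assume that it does not. By Lemma 8, every edge between different cells joins a connector to a copy of $\Gamma$. A connector of equation $e$ is incident with at most $\deg(e)$ such edges.

In the first case, $r\notin S$. If $S$ meets $h$ cells, then $H[S]$ has at least $h-1$ edges between different cells. The connectors in $S$ therefore have total weight at most $-(h-1)$, and $w^a(S)\le1$.

In the second case, $r\in S$. Say that a connector *touches* its own cell and every cell containing one of its neighbors. A connector of equation $e$ touches at most $\deg(e)+1$ cells. Following a path in $H[S]$ from $r$ shows that every cell met by $S$ is touched by a connector in $S$. Assign each such cell to one such connector.

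The *profit* of a connector in $S$ is its weight plus the number of cells assigned to it. The total profit is at least $w^a(S)+3M/4$. Each profit is an integer and is at most $1$. A connector of equation $e$ has profit $1$ only if it is good and is assigned $\deg(e)+1$ cells, which are then all the cells it touches. Hence the connectors of profit $1$ touch pairwise disjoint sets of cells. In particular, they belong to distinct equations.

Consider two of them, with equations $e<e'$ and assignments $\beta,\beta'$. Let $i\in I_e\cap I_{e'}$. In the copy of $\Gamma$ for the link $(e,e',i)$, the first touches $Z_{\beta_i}(a_i)$ and the second touches $Z_{\beta'_i+1}(a_i)$. These cells differ, so $\beta_i=\beta'_i$.

The assignments of all connectors of profit $1$ thus extend to one assignment $z$ that satisfies all of their equations. So there are at most $3M/4$ such connectors, and $w^a(S)\le0$. $\square$

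For $b\in\Omega^N$, let $S^b$ consist of the following vertices:

- the root;
- the vertices $p_e$ and $(e,b_{I_e})$, for every equation $e$;
- the set $K_0(b_i)\cup K_1(b_i)$ in $\Gamma_\ell$, for every link $\ell=(e,e',i)$.

**Lemma 12.** *Each $S^b$ is connected. If $(a,b)$ is in the support of $\mu^{[N]}_z$, then $w^a(S^b)=\operatorname{sat}(z)-3M/4$.*

*Proof.* The connector $(e,b_{I_e})$ is adjacent to $r$ and $p_e$. For a link $(e,e',i)$, the clique $K_0(b_i)$ contains $b_i$, which is adjacent to $(e,b_{I_e})$. The clique $K_1(b_i)$ contains $b_i+\tau$, which is adjacent to $(e',b_{I_{e'}})$. So $S^b$ is connected.

On the support of $\mu_z^{[N]}$, we have $b_i\in a_i+z_i\tau+D_1$ for all $i$. By Lemma 8, the part of $S^b$ in each $\Gamma_\ell$ has weight $2$. The same lemma gives $b_i\in Z_{z_i}(a_i)$, so $(e,b_{I_e})$ is good exactly when $z$ satisfies $e$. Therefore
$$w^a(S^b)=-\tfrac34M+M+2L-\sum_e\deg(e)-(M-\operatorname{sat}(z))=\operatorname{sat}(z)-\tfrac34M.\qquad\square$$

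### 5.4 Proof of the lower bound

*Proof of Theorem 3.* Set $\gamma=\delta/(1280\kappa)$. We take $k_0$ sufficiently large in terms of the absolute constants above.

**The parameters.** Let $N=\lfloor k/\kappa\rfloor\ge k/(2\kappa)$. Let $q$ be the largest power of two with $q^{40}\le n$. Then $q>n^{1/40}/2$, so $q\ge k^{10}$ and $q\ge n^{1/80}$. Consequently,
$$\eta\le500N^2q^{-1/2}\ln q\le500q^{-3/10}\ln q\le q^{-1/4}\le n^{-1/320}. \tag{7}$$
By (6), we have $\alpha(H)\le k$ and $|V(H)|+k\le3kq^{39}<n$.

**The graph.** Form $H_t$ from $t$ disjoint copies of $H$ by making their roots pairwise adjacent. Add isolated vertices until the independence number is $tk$. The graph still has fewer than $tn$ vertices. Now add vertices adjacent to all others until it has exactly $tn$. The resulting graph $G$ is connected and has $\alpha(G)=tk$.

Suppose that a $(\gamma tk)$-relaxation of $\mathscr P(G)$ has an extended formulation of size $s$. We have $\gamma k\le M/8$ and $0\in\mathscr P(G)$. By Lemma 3, some $(tM/8)$-relaxation $R$ of $\mathscr P(H_t)$ has an extended formulation of size $s$.

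**The factorization.** Put the weights $w^a$ on every copy of $H$. Then every connected set of $H_t$ has weight at most $1$. For a set inside one copy, this is Lemma 11. If the set meets several copies, then its part in each of them is connected and contains the root of that copy. Each part then has weight at most $0$. It follows that every point of $R$ has weight at most $tM/8$.

The union of the $t$ copies of $S^b$ is connected and has weight $t\,w^a(S^b)$. Apply Lemma 4 and divide by $t$. This shows that the matrix
$$X(a,b)=M/8-w^a(S^b)\qquad(a,b\in\Omega^N)$$
is a sum of at most $s+1$ nonnegative matrices of rank one.

All vertex weights have absolute value at most $M+2L\le k$, so $X(a,b)\le k+kn\le n^2$. Each rank-one term can therefore be written as $n^2u(a)v(b)$, with $u$ and $v$ taking values in $[0,1]$. The function $u(a)v(b)$ is the average of the indicators of the rectangles $\{u>\theta_1\}\times\{v>\theta_2\}$ over $(\theta_1,\theta_2)\in[0,1]^2$.

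**The bound on $s$.** By Lemma 12, the expectation of $X$ under $\mu_z^{[N]}$ is
$$f(z)=7M/8-\operatorname{sat}(z).$$
Apply Lemma 10 to each of the rectangles above, with $d=\lceil\delta N\rceil$. Since $\mathcal C_d$ is a convex cone, we obtain $g\in\mathcal C_d$ with
$$\|g-f\|_\infty\le(s+1)n^2\eta^d. \tag{8}$$

Both $f$ and $g$ have degree at most $\delta N$. Theorem 4 gives $\tilde{\mathbb E}[g]\ge0$ and $\tilde{\mathbb E}[f]=-M/8\le-1$.

Expand $g-f$ in the parity functions $\chi_J(z)=(-1)^{\sum_{i\in J}z_i}$ with $|J|\le\delta N$. There are at most $2^N$ coefficients, each of absolute value at most $\|g-f\|_\infty$. Also $|\tilde{\mathbb E}[\chi_J]|\le1$, because $1\pm\chi_J\ge0$. With (7) and (8), this yields
$$1\le\tilde{\mathbb E}[g-f]\le2^N(s+1)\,n^2\,n^{-\delta N/320}.$$
For $k_0$ large, $2^{N+1}n^2\le n^{\delta N/640}$. Thus $s+1\ge2n^{\delta N/640}$, and so $s\ge n^{\delta N/640}\ge n^{\gamma k}$. $\square$

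## 6 Conclusion

The independence number determines the integrality gap of the separator relaxation, which is $\max\{1,\alpha/2\}$. For $k_0\le\alpha\le n^{1/440}$, it also determines the worst-case size of better formulations. Size $O(n^{\alpha+2})$ suffices for exactness, while size $n^{\gamma\alpha}$ is needed on some graphs merely to reach gap $\gamma\alpha$.

Two questions remain open. The constant $\gamma$ is small, and we do not know the best coefficient of $\alpha$ that a polynomial-size relaxation can attain. Also, the hard graphs contain very large cliques, so the lower bound does not apply to the planar and other sparse graphs that arise in many applications. It would be useful to know the best gap of a compact formulation on those graphs.
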